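# A SHORT PROOF OF SELECTION CONSISTENCY FOR QUADRATICALLY SUPPORTED RISKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the theorem of Kim and Jeon (2016) on the consistency of the generalized information criterion for quadratically supported risks. For each wrong model, the quadratic lower bound is applied at a single point. This replaces both the localization lemma and the coordinatewise case analysis of the original proof, under the same rate conditions. It also shows that a wrong model loses asymptotically at least one unit of penalty for each covariate that it misclassifies. The original proof uses two hypotheses that are missing from the printed statement: convexity of the risk, and validity of the lower bound at certain boundary points. We state them explicitly and show by examples that neither can be dropped.

*Key words and phrases.* Convex risk, generalized information criterion, quadratically supported risks, selection consistency.

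## 1. Introduction

In regression with many more covariates than observations, a basic problem is to identify the few covariates that affect the response. Information criteria do this by adding a penalty on model size to the minimized empirical risk. The penalties of the AIC [1] and BIC [12] are generally too light in high dimensions. Heavier penalties have been shown to be consistent for linear models [2, 6], generalized linear models [3] and quantile regression [8].

Kim and Jeon [5] unified results of this kind by isolating one property of the risk, a local quadratic lower bound. They called such risks *quadratically supported risks* (QSR). Their main result, Theorem 1 of [5], gives six conditions under which the generalized information criterion (GIC) is consistent. Its proof has two stages. First, a lemma confines the minimizer of the $l_0$-penalized risk to a ball. Then the lower bound is split into coordinates, which are divided into four types and estimated separately.

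The later results that we know of do not contain this theorem. Kubkowski and Mielniczuk [7] treat convex Lipschitz losses by separate arguments for supersets and subsets of the true model; see [11] for a related procedure based on Lasso screening. Mendes and Pinto [9] give a deterministic theorem for structured sparsity under restricted strong convexity. For variable selection with penalty $\lambda_n$ and $q_n$ signal covariates, both [7] and [9] require signals of order at least $\sqrt{q_n\lambda_n}$. The condition in [5] has no factor $\sqrt{q_n}$.

In this paper, we prove the theorem from one estimate. Suppose that a candidate model includes $k$ noise covariates and omits $m$ signal covariates. By applying the lower bound at the projection of its fitted vector onto the ball, we show that its excess risk is at least $2\lambda_nm-o_p(\lambda_n)(k+m)$. Its excess penalty is $\lambda_n(k-m)$. The sum is $\{1-o_p(1)\}\lambda_n(k+m)$, which is positive.

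The ingredients are standard. Using convexity to extend a bound from a sphere to its exterior is a classical device [4, 10, 13], and it appears in [5] and [7] as well. Comparing a candidate with a reference vector on the true support, and counting omitted and false covariates, is already done in [5] and, for least squares, in Theorem 4 of Zhang and Zhang [14]. Our contribution is to arrange these so that one inequality covers all candidates.

The printed statement in [5] needs a correction. Its proof assumes that the risk is convex, and it applies the lower bound at some points where the printed definition does not supply it. The statement is false if either assumption is omitted. We make these two assumptions explicit and leave the six conditions unchanged.

The paper proceeds as follows. Section 2 defines the GIC and QSR, and Section 3 contains the theorem and its proof. Section 4 gives an application and the counterexamples. Section 5 concludes.

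## 2. The GIC and quadratic support

Let $(y_i,\mathbf x_i)\in R\times R^{p_n}$, $i=1,\dots,n$, be the data, and let $R_n(\beta)=n^{-1}\sum_{i=1}^n l(y_i,\mathbf x_i'\beta)$ be the risk of a nonnegative loss $l$. The true coefficient vector $\beta^*$ has support $\pi^*=\{1,\dots,q_n\}$, where $q_n\ge1$ (see Remark 3 for $q_n=0$).

For a vector $v$, we write $\sigma(v)$ for its support, $|v|_0$ for the size of the support, and $v_\pi$ for its restriction to an index set $\pi$. The Euclidean and maximum norms are $\|v\|$ and $|v|_\infty$.

For $\pi\subset\{1,\dots,p_n\}$, let $\hat\beta_\pi$ minimize $R_n(\beta)$ subject to $\sigma(\beta)\subset\pi$. Given a penalty $\lambda_n>0$ and a size limit $s_n$, define

$$G_n(\pi)=R_n(\hat\beta_\pi)+\lambda_n|\pi|,\qquad \hat\pi_{\lambda_n}=\operatorname*{argmin}_{|\pi|\le s_n}G_n(\pi).$$

Let $a_n$ and $\tilde\beta_n$ be random vectors, let $\delta_n\in[0,\infty)$ and $\eta_n\in[0,\infty]$ be random variables, and let $b>0$ be a constant. The QSR inequality of [5] is

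$$R_n(\beta)-R_n(\tilde\beta_n)\ \ge\ a_n'(\beta-\tilde\beta_n)+\frac b2\|\beta-\tilde\beta_n\|^2-\delta_n|\beta|_0. \tag{2.1}$$

To specify where it is assumed, let

$$\mathcal M_{s_n}=\{\beta:|\beta|_0\le s_n\},\qquad B_n=\{\beta:\|\beta-\tilde\beta_n\|\le\eta_n\}.$$

Let $P_n$ be the projection onto $B_n$. Thus $P_n\beta=\beta$ for $\beta\in B_n$. Otherwise, $P_n\beta$ is the point at distance $\eta_n$ from $\tilde\beta_n$ on the segment joining $\tilde\beta_n$ to $\beta$. Our assumption on the risk is the following.

**(Q)** $R_n$ is convex and, with probability tending to 1, (2.1) holds at every point of $P_n(\mathcal M_{s_n})$.

The definition printed in [5] does not mention convexity, and it requires (2.1) only on $\Theta_n=\mathcal M_{s_n}\cap B_n$. However, the proof in [5] uses all of (Q). The proof of Lemma 1 there invokes convexity, and for each $\beta\in\mathcal M_{s_n}\setminus B_n$ it applies (2.1) at

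$$\beta_h=\tilde\beta_n+h(\beta-\tilde\beta_n),\qquad h=\eta_n/\|\beta-\tilde\beta_n\|.$$

This point is $P_n\beta$. It may have $s_n+q_n$ nonzero coordinates, and so it need not belong to $\Theta_n$.

## 3. Consistency of the GIC

We write $u_n\gg v_n$ if $v_n/u_n\to0$ in probability. The following are the regularity conditions of [5], where (C1) and (C5) need only hold with probability tending to 1.

- (C1) $\sigma(\tilde\beta_n)=\pi^*$.
- (C2) $\lambda_n\gg|a_n|_\infty^2$.
- (C3) $\min_{j\in\pi^*}|\tilde\beta_{nj}|\gg\sqrt{\lambda_n}$.
- (C4) $\lambda_n\gg q_n\max\{|a_{n,\pi^*}|_\infty^2,\delta_n\}$.
- (C5) $s_n\ge q_n$.
- (C6) $\eta_n^2\gg\lambda_ns_n$.

**THEOREM 1.** *If* (Q) *and* (C1)–(C6) *hold, then* $\Pr(\hat\pi_{\lambda_n}=\pi^*)\to1$.

**PROOF.** Let
$$e_n=\frac{q_n|a_{n,\pi^*}|_\infty^2+|a_n|_\infty^2}{b}+(q_n+1)\delta_n .$$
By (C2) and (C4), $\lambda_n\gg e_n$. Using also (C3) and (C6), we may work on an event of probability tending to 1 on which (C1) and (C5) hold, (2.1) holds on $P_n(\mathcal M_{s_n})$, and

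$$e_n<\lambda_n,\qquad \frac b4\min_{j\in\pi^*}\tilde\beta_{nj}^2\ge2\lambda_n,\qquad \frac b4\eta_n^2\ge2\lambda_ns_n. \tag{3.1}$$

Fix $\pi\ne\pi^*$ with $|\pi|\le s_n$. Let $k=|\pi\setminus\pi^*|$ and $m=|\pi^*\setminus\pi|$, so that $k,m\le s_n$ and $k+m\ge1$. Put $\gamma=P_n\hat\beta_\pi$ and $u=\gamma-\tilde\beta_n$. Both vectors are supported in $\pi\cup\pi^*$, which has $q_n+k$ elements. From (2.1) and the inequality $xy\ge-x^2/b-by^2/4$, we get

$$\begin{aligned}
R_n(\gamma)-R_n(\tilde\beta_n)&\ge\frac b4\|u\|^2-\frac{q_n|a_{n,\pi^*}|_\infty^2+k|a_n|_\infty^2}{b}-(q_n+k)\delta_n\\
&\ge\frac b4\|u\|^2-e_n(k+m).
\end{aligned} \tag{3.2}$$

If $\gamma=\hat\beta_\pi$, then $u_j=-\tilde\beta_{nj}$ at the $m$ omitted coordinates, so $b\|u\|^2/4\ge2\lambda_nm$. Otherwise $\|u\|=\eta_n$, so $b\|u\|^2/4\ge2\lambda_ns_n>e_n(k+m)$. Then $R_n(\gamma)>R_n(\tilde\beta_n)$ by (3.2), and convexity along the segment gives $R_n(\hat\beta_\pi)\ge R_n(\gamma)$. As $s_n\ge m$, in either case (3.2) yields

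$$R_n(\hat\beta_\pi)-R_n(\tilde\beta_n)\ge2\lambda_nm-e_n(k+m).$$

Finally, $R_n(\hat\beta_{\pi^*})\le R_n(\tilde\beta_n)$ by (C1), and $|\pi|-|\pi^*|=k-m$. Hence

$$G_n(\pi)-G_n(\pi^*)\ \ge\ (\lambda_n-e_n)(k+m)\ >\ 0, \tag{3.3}$$

and $\pi^*$ is the unique minimizer. □

**REMARK 1.** The bound (3.3) is deterministic on the stated event, and it holds for all candidates at once. Its coefficient $\lambda_n-e_n=\{1-o_p(1)\}\lambda_n$ is asymptotically optimal, because $G_n(\pi)-G_n(\pi^*)\le\lambda_nk$ whenever $\pi\supset\pi^*$. Moreover, the argument applies to any vector supported in $\pi$ in place of $\hat\beta_\pi$. It therefore remains valid when the minima defining $G_n$ are not attained and are replaced by infima.

**REMARK 2.** Suppose that $R_n$ is convex but (2.1) is assumed only on the printed set $\Theta_n$. The same proof gives (3.3) for every $\pi\neq\pi^*$ with $|\pi\cup\pi^*|\le s_n$, since then $\gamma\in\Theta_n$. Section 4.2 shows that this range of candidates cannot be enlarged for general convex functions. When $\eta_n=\infty$, we have $P_n(\mathcal M_{s_n})=\Theta_n$ and convexity is never used, so the printed statement holds as it stands.

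**REMARK 3.** If $q_n=0$, then (C3) and (C4) are void, and the proof applies provided $\lambda_n\gg\delta_n$. Some such restriction is needed. Indeed, for $\tilde\beta_n=a_n=0$ and any finite $\eta_n$, every nonnegative risk satisfies (2.1) on $B_n$ with $\delta_n=R_n(0)+b\eta_n^2/2$.

## 4. Examples

In this section, we first discuss how (Q) is checked, and then show that both of its parts are needed. None of this is used in the proof of Theorem 1.

### 4.1. Checking condition (Q)

Under (C1), each $\gamma\in P_n(\mathcal M_{s_n})$ lies in $B_n$ and satisfies
$$|\sigma(\gamma)\cup\pi^*|\le s_n+q_n.$$
Hence, for a convex risk, (Q) follows from the printed definition in [5] with $s_n+q_n$ in place of $s_n$. The derivations of (2.1) for the quadratic, logistic and Huber losses in Section 4 of [5] use the sparsity of $\beta$ only through $|\sigma(\beta)\cup\pi^*|\le2s_n$, so they apply to $P_n(\mathcal M_{s_n})$ without change. For the quantile loss, Proposition 1 of [5] should be applied at size $s_n+q_n$.

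As an illustration, let $l(y,z)=(y-z)^2/2$ and $y_i=\mathbf x_i'\beta^*+\varepsilon_i$, where the errors are independent and $\mathrm E e^{t\varepsilon_i}\le e^{\nu^2t^2/2}$ for all $t$. Suppose that $q_n\le s_n$, that the columns of the fixed design matrix $\mathbf X$ have squared norm $n$, and that for some $\rho_*>0$,
$$\|\mathbf Xv\|^2\ge n\rho_*\|v\|^2\qquad\text{whenever }|v|_0\le2s_n.$$
Let $\mathbf H$ be the orthogonal projection onto the span of the columns indexed by $\pi^*$. Expanding the square gives (Q) with

$$\tilde\beta_n=\hat\beta_{\pi^*},\quad a_n=-\mathbf X'(\mathbf I-\mathbf H)\boldsymbol\varepsilon/n,\quad b=\rho_*,\quad\delta_n=0,\quad\eta_n=\infty .$$

Here $a_{n,\pi^*}=0$, so $e_n=|a_n|_\infty^2/\rho_*$. Also, $\Pr(|a_{nj}|\ge t)\le2\exp\{-nt^2/(2\nu^2)\}$ for each $j$. By (3.1) and the union bound, for every $n$,

$$\Pr(\hat\pi_{\lambda_n}\ne\pi^*)\le2p_n\exp\Big(-\frac{n\rho_*\lambda_n}{2\nu^2}\Big)+\Pr\Big(\min_{j\in\pi^*}\hat\beta_{\pi^*,j}^2<\frac{8\lambda_n}{\rho_*}\Big).$$

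### 4.2. Quadratic support on $\Theta_n$ alone

The printed statement fails even for Gaussian least squares. In the model above, take $p_n=2$, $q_n=s_n=1$, $\mathbf X'\mathbf X=n\mathbf I$, $\beta^*=(1/n,0)'$ and standard normal errors. With $Y=(y_1,\dots,y_n)'$, we have $z=\mathbf X'Y/n\sim N(\beta^*,\mathbf I/n)$ and
$$R_n(\beta)=R_n(z)+\|\beta-z\|^2/2.$$
Choose

$$\tilde\beta_n=(z_1,0)',\quad a_n=0,\quad b=1,\quad\delta_n=0,\quad\eta_n=|z_1|/2,\quad\lambda_n=n^{-2}.$$

Almost surely, every point of $B_n$ has a nonzero first coordinate. Thus $\Theta_n$ lies on the first axis, where (2.1) holds with equality. Since $n|z_1|\to\infty$ in probability, (C1)–(C6) hold. Nevertheless,

$$\Pr\{G_n(\{2\})<G_n(\{1\})\}=\Pr(|z_2|>|z_1|)\to1/2,$$

and the GIC is not consistent.

For general convex functions, the failure is not confined to $s_n=q_n$. Let $1\le q_n\le s_n<p_n$, and let $\pi$ be any set with $|\pi|\le s_n<|\pi\cup\pi^*|$. Write $\mathbf 1_\pi$ for its indicator vector, put $\tilde\beta_n=\mathbf 1_{\pi^*}$, and define the convex function

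$$R_n(\beta)=c_n+\frac12\|\beta-\tilde\beta_n\|^2-3s_n\min_{j\in\pi\setminus\pi^*}\beta_j ,$$

where $c_n$ is chosen to make it nonnegative. Conditions (C1)–(C6) hold with $a_n=0$, $b=1$, $\delta_n=0$, $\eta_n=1/2$ and $\lambda_n=1/(ns_n)$.

Each $\beta\in\Theta_n$ is nonzero throughout $\pi^*$ and has at most $s_n$ nonzero coordinates, so it vanishes somewhere on $\pi\setminus\pi^*$. The minimum above is then nonpositive, and (2.1) holds on $\Theta_n$. However, $\hat\beta_{\pi^*}=\tilde\beta_n$, and

$$G_n(\pi)-G_n(\pi^*)\le R_n(\mathbf 1_\pi)-R_n(\tilde\beta_n)+\lambda_ns_n\le s_n-3s_n+1<0 .$$

Thus any candidate outside the range of Remark 2 can be preferred to the true model.

### 4.3. A nonconvex loss

Take $p_n=q_n=s_n=1$, $x_i=y_i=\beta^*=1$ and
$$l(y,z)=\min\{1+(y-z)^2,\,4z^2\}.$$
For $|\beta-1|\le1/4$, we have $R_n(\beta)=1+(\beta-1)^2$. Hence (2.1) holds on all of $B_n$ with $\tilde\beta_n=1$, $a_n=\delta_n=0$, $b=2$ and $\eta_n=1/4$. Conditions (C1)–(C6) hold with $\lambda_n=1/n$. But $R_n(0)=0$, so the empty model is always selected. Convexity therefore cannot simply be deleted from (Q).

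## 5. Concluding remarks

The proof shows that the rate conditions of [5] enter only through the three inequalities in (3.1). These say that the error per misclassified covariate is below one unit of penalty, that each omitted signal costs at least two units of risk, and that reaching the boundary of the ball costs at least $2s_n$ units. Convexity enters only through $R_n(\gamma)\le\max\{R_n(\tilde\beta_n),R_n(\hat\beta_\pi)\}$, so Theorem 1 also holds for quasiconvex risks.

The margin (3.3) also covers incomplete searches. Consider any data-dependent family of models of size at most $s_n$, such as one obtained from a solution path, and suppose that it contains $\pi^*$ with probability tending to 1. Then, for any fixed $c\in[0,1)$, every rule that minimizes $G_n$ over this family to within $c\lambda_n$ is consistent.
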